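# Coordinatewise MMSE Estimation: Convergence in Every Update Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the coordinate minimization algorithm of Pang and Shen for approximating the minimum mean square error (MMSE) estimator in linear regression. They proved that it converges when the coordinates are visited cyclically and the prior has a density part with monotone, exponentially decaying tails. We prove convergence in every update order, with no bound on the waiting times, for every design, observation and initial point. The prior may be any probability measure whose density, if it has one, is not a nonconstant polynomial times a Gaussian. The error decays polynomially in the number of completed rounds.

The main step is to show that all fixed points of the algorithm are isolated, even over the complex numbers. In particular, a compactly supported prior, such as the Bernoulli-uniform sparse prior, always gives finitely many fixed points. The exception cannot be dropped. For the density proportional to $u^2e^{-u^2/2}$, we construct a curve of fixed points and an update order under which the algorithm does not converge.

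**Keywords:** minimum mean square error, coordinate minimization, mean-field equations, entire functions, maximum principle

## 1 Introduction

This paper concerns the estimation of $x\in\mathbb R^p$ from an observation
$$z=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
where $A\in\mathbb R^{n\times p}$ has nonzero columns. The coordinates of $x$ are independent, and their priors $\mu_1,\dots,\mu_p$ are Borel probability measures on $\mathbb R$.

The posterior mean of $x$ is a $p$-fold integral. Pang and Shen [17] approximate it by repeatedly replacing one coordinate with its conditional mean given $z$ and the other coordinates. To write this down, set
$$G=A^{\mathrm T}A/\sigma^2,\quad d_i=G_{ii},\quad C=G-\operatorname{diag}(d_i),\quad b=A^{\mathrm T}z/\sigma^2,\quad y(x)=b-Cx,$$
and
$$M_i(t)=\int e^{tu-d_iu^2/2}\,\mu_i(du),\qquad S_i=M_i'/M_i. \tag{1.1}$$
The conditional mean of the $i$-th coordinate is $S_i(y_i(x))$. As in [17], a real solution of
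$$x_i=S_i(y_i(x)),\qquad i=1,\dots,p, \tag{1.2}$$
is called a *coordinatewise MMSE (CMMSE) estimate*.

Theorem 3.1 of [17] states that the cyclic iteration converges to a CMMSE estimate. It assumes a common prior made of finitely many atoms and a nonzero density part. The tails must have the form $a(u)e^{-\beta|u|}$, where $\beta>0$ and $a$ decreases to zero. The proof combines Gribonval's variational description of the MMSE estimator [10] with the Kurdyka–Łojasiewicz method [3]. That method extends to orders in which every coordinate is updated within a fixed number of steps [22]. For a general order it is no longer sufficient, because the iterates may travel far at little cost in energy while some coordinate waits.

The same iteration is known as coordinate ascent variational inference [6, 12], and (1.2) are the naive mean-field equations. Cyclic and random scans have been analysed for log-concave posteriors [2, 14]. Caprio, Corenflos and Power [5] obtain contraction under functional inequalities and a weak interaction condition. Pati [18] studies local stability for a spike-and-slab prior. For the related continuous Hopfield networks, Koiran [13] proved convergence of the sequential iteration. These results do not give convergence for an arbitrary order and an arbitrary posterior of the above form.

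Our approach is to rule out curves of solutions of (1.2) and of all its subsystems. Questions of this kind have recently been settled for several explicit families of equations. Gaussian mixtures have finitely many critical points, as shown in [1, 16] by extending Wang's use of Ax's transcendence theorem. Binary belief propagation, whose updates are rational, has finitely many fixed points [21]. For a general prior, the functions $S_i$ have no such algebraic or exponential structure. We use only the symmetry of $C$ and the fact that $S_i$ is the logarithmic derivative of an entire function of finite order.

In summary, we prove that the fixed points are isolated and that every update order converges, for all priors outside one explicit family. We also show that both conclusions fail for a member of that family. Nonconvergence of coordinate minimization is known for specially constructed objectives [4, 19]. Our example occurs within the MMSE model, for a prior that satisfies all the assumptions of [17].

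Section 2 collects the properties of the univariate estimator and its variational model. Section 3 states the algorithm, the main theorem and the counterexample. Their proofs occupy Sections 4 and 5, and Section 6 concludes.

## 2 The univariate MMSE estimator

Throughout, $c$ denotes a positive constant that may change from line to line.

### 2.1 The estimator in the complex plane

**Definition 1.** A prior is *exceptional* if it has a density $P(u)e^{-\alpha u^2+\beta u}$, where $P$ is a nonconstant polynomial, $\alpha>0$ and $\beta\in\mathbb R$.

**Assumption 1.** None of the priors $\mu_1,\dots,\mu_p$ is exceptional.

The next proposition explains this assumption. It is a standard consequence of Hadamard's factorization theorem. We omit the index $i$.

**Proposition 2.1.** *The function $M$ is entire of order at most two. If $\mu$ is not a Dirac mass, then $S'>0$ on $\mathbb R$. If $\mu$ is not a Dirac mass, a Gaussian or an exceptional prior, then $M$ has infinitely many zeros.*

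*Proof.* The integrand in (1.1) has modulus at most $e^{|t|^2/(2d)}$, which gives the first claim. For real $t$, $S'(t)$ is the variance of the probability measure proportional to $e^{tu-du^2/2}\mu(du)$. This gives the second.

Suppose that $M$ has finitely many zeros. Then $M(t)=P(t)e^{\alpha t^2+\beta t}$ with $P$ a polynomial. Since $M>0$ on $\mathbb R$, we may take $P,\alpha,\beta$ real. On the imaginary axis, $M$ is the Fourier transform of the finite measure $\nu=e^{-du^2/2}\mu$, so it is bounded there. Hence either $\alpha=0$ and $P$ is constant, or $\alpha>0$.

In the first case $\mu$ is a Dirac mass. In the second, Fourier inversion shows that $\nu$, and hence $\mu$, has a density equal to a polynomial times the exponential of a real polynomial of degree at most two. As $\mu$ is finite, it is Gaussian or exceptional. □

### 2.2 The variational model

Suppose that no $\mu_i$ is a Dirac mass. On the open interval $\mathcal E_i=S_i(\mathbb R)$ define
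$$\psi_i(x)=\sup_{t\in\mathbb R}\big(tx-\log M_i(t)\big).$$
This function is analytic, with $\psi_i'=S_i^{-1}$ and $\psi_i''>0$. On $\mathcal E=\prod_i\mathcal E_i$ put
$$H(x)=\sum_i\psi_i(x_i)+\tfrac12x^{\mathrm T}Cx-b^{\mathrm T}x .$$
Up to normalization, this is the variational model of [17]. Since $C_{ii}=0$ and $\partial_iH=S_i^{-1}(x_i)-y_i(x)$, the update $x_i\leftarrow S_i(y_i(x))$ minimizes $H$ in the $i$-th coordinate.

**Proposition 2.2.** *A sequence $\{x^k\}$ of such updates, started in $\mathcal E$ and made in any order, stays in a compact subset of $\mathcal E$. It satisfies*
$$\|x^{k+1}-x^k\|^2\le c\,\big(H(x^k)-H(x^{k+1})\big). \tag{2.1}$$

*Proof.* Taking $t=d_ix$ in the supremum gives
$$\psi_i(x)-\tfrac12d_ix^2\ \ge\ -\log\int e^{-d_i(u-x)^2/2}\mu_i(du).$$
The right side is nonnegative, and by dominated convergence it tends to $+\infty$ as $|x|\to\infty$. Moreover,
$$H(x)=\frac{\|Ax-z\|^2-\|z\|^2}{2\sigma^2}+\sum_i\big(\psi_i(x_i)-\tfrac12d_ix_i^2\big).$$
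Since $H(x^k)$ is nonincreasing, $x^k$ and $y(x^k)$ are bounded. Thus $x^k_i\in S_i([-T,T])$ for some $T$ and all $i,k$. On these compact intervals $\psi_i''$ has a positive lower bound, which gives (2.1). □

### 2.3 Examples

An exceptional prior has an analytic density with Gaussian tails. Assumption 1 therefore holds for every prior with an atom or with bounded support, including the Bernoulli-uniform sparse prior. It holds for Gaussians and finite Gaussian mixtures, because distinct Gaussian densities are linearly independent over the polynomials. This covers the three examples of [17].

It also holds for discrete and singular priors, and for heavy-tailed ones such as the Cauchy and horseshoe priors. These lie outside the assumptions of [17].

## 3 Coordinate minimization in an arbitrary order

### 3.1 The algorithm and the main theorem

**Algorithm 1.** Choose $x^0\in\mathbb R^p$ and any sequence $i_0,i_1,\dots$ in $\{1,\dots,p\}$. For $k\ge0$, set
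$$x^{k+1}_{i_k}=S_{i_k}\big(y_{i_k}(x^k)\big),\qquad x_j^{k+1}=x_j^k\quad(j\ne i_k).$$

Call the order *fair* if every index occurs infinitely often. A fair order splits into consecutive *rounds*, each of which ends as soon as it has used every index. We put no bound on their lengths. Let $r(k)$ be the number of rounds completed by time $k$.

**Theorem 3.1.** *Under Assumption 1, the following statements hold for every $A$ with nonzero columns, every $\sigma>0$ and every $z$.*

1. *Each bounded set contains finitely many CMMSE estimates. If the priors have compact support, there are finitely many in all.*
2. *For every initial point and every order, Algorithm 1 converges. Its limit $\hat x$ satisfies the $i$-th equation of (1.2) for each index $i$ that occurs infinitely often.*
3. *If the order is fair, then $\hat x$ is a CMMSE estimate and*
$$\|x^k-\hat x\|=O\big(r(k)^{-\gamma}\big),$$
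*where $\gamma>0$ depends only on the regression problem and on $\hat x$.*

Since the theorem holds for every sequence of indices, it covers random, greedy and adversarial selection.

**Remark.** Exceptional priors satisfy the assumptions of [17, Theorem 3.1]. The two theorems together show that the cyclic algorithm converges for every i.i.d. prior.

### 3.2 An exceptional prior

The density below is the moment prior of Johnson and Rossell [11]. It shows that Assumption 1 cannot be omitted from either of the first two conclusions.

**Theorem 3.2.** *Let every coordinate have the prior density $u^2e^{-u^2/2}/\sqrt{2\pi}$, and let $\sigma=1$ and $z=0$.*

1. *For $A=(1,1,1)\in\mathbb R^{1\times3}$, the set of CMMSE estimates contains a nonconstant analytic arc.*
2. *There are an invertible $A\in\mathbb R^{8\times8}$, an initial point and a fair order for which Algorithm 1 does not converge.*

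In this example $H$ is analytic, coercive and strongly convex in each coordinate. The properties of $H$ used in [17] therefore cannot by themselves yield Theorem 3.1.

## 4 Proof of Theorem 3.1

The proof rests on the following statement about entire functions.

**Theorem 4.1.** *Let $M_1,\dots,M_p$ be nonzero entire functions of finite order, each with infinitely many zeros. Let $C$ be a complex symmetric $p\times p$ matrix, let $b\in\mathbb C^p$, and write $y=b-Cx$. Then every point of*
$$\mathcal Z=\{x\in\mathbb C^p:\ M_i(y_i)\neq0\text{ and }x_i=M_i'(y_i)/M_i(y_i)\text{ for all }i\}$$
*is isolated.*

The argument is in the spirit of the potential-theoretic proofs of Picard's theorem. On $\mathcal Z$, the function $y_i$ omits every zero $\lambda$ of $M_i$. A sum of many terms $-\log|y_i-\lambda|$ is thus pluriharmonic. It is very negative for large $y$, unless some $y_i$ is extremely close to a zero. We truncate these singularities and restore subharmonicity by adding a bounded function. The bound does not depend on how many zeros are used, and this leads to a contradiction with the maximum principle.

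### 4.1 A component of positive dimension

Since $|M_i'/M_i|\to\infty$ at the zeros of $M_i$, the set $\mathcal Z$ is a closed analytic subset of $\mathbb C^p$. Suppose that it has a nonisolated point. Then it has an irreducible component $V$ of positive dimension. We use three standard facts [7]:

- $V$ is closed.
- Its regular points form a connected manifold that is dense in $V$.
- Each point of $V$ lies on a nonconstant holomorphic disc in $V$.

Fix a matrix $C^-$ with $CC^-C=C$, and let $\mathcal R\subset\mathbb C^p$ be the range of $C$.

**Lemma 4.1.** *For every $R>0$, the set $V_R=\{x\in V:\|y\|_\infty\le R\}$ is compact.*

*Proof.* On the regular part of $V$, the logarithmic differential of $e^{x^{\mathrm T}Cx/2}\prod_iM_i(y_i)$ is
$$x^{\mathrm T}C\,dx+x^{\mathrm T}dy=0,$$
where we used the symmetry of $C$. This function is therefore a nonzero constant on $V$.

The quantity $x^{\mathrm T}Cx=(b-y)^{\mathrm T}C^-(b-y)$ is bounded on $V_R$. Hence $\prod_i|M_i(y_i)|$ is bounded away from zero there. Each factor is bounded above, so each is bounded away from zero. It follows that $x_i=M_i'(y_i)/M_i(y_i)$ is bounded on the closed set $V_R$. □

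Let $\Lambda_i$ list the zeros of $M_i$ in $|\lambda|\le2R$, with multiplicity. Take an integer $q$ larger than the orders of all the $M_i$. By Hadamard's theorem, $\sum_{\lambda\ne0}|\lambda|^{-q-1}<\infty$ and
$$\frac{M_i'(t)}{M_i(t)}=\frac{n_i}{t}+Q_i(t)+\sum_{\lambda\ne0}\frac{(t/\lambda)^q}{t-\lambda}.$$
Here the sums run over the zeros of $M_i$, $n_i$ is the multiplicity at $0$, and $Q_i$ is a polynomial of degree less than $q$. Consequently $\#\Lambda_i=O(R^{q+1})$. For $|t|\le R$, the displayed function differs from $\sum_{\lambda\in\Lambda_i}(t-\lambda)^{-1}$ by $O(R^{2q})$.

Put
$$\kappa=2q+2,\qquad X=R^\kappa,\qquad L=\log X,\qquad f_i=\sum_{\lambda\in\Lambda_i}\frac1{y_i-\lambda}.$$
From now on $R$ is large, so that $L\ge1$, $\#\Lambda_i\le X$, and $|x_i-f_i|\le X$ on $V_R$. For $v\in\mathcal R$ we have $x^{\mathrm T}v=(b-y)^{\mathrm T}C^-v$. Therefore
$$\Big|\sum_if_iv_i\Big|\le cX\|v\|\qquad(x\in V_R,\ v\in\mathcal R). \tag{4.1}$$
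In Sections 4.1–4.3, constants are independent of $R$, $x$ and $v$.

### 4.2 A bounded subharmonic function

Introduce an extra index $0$ and define
$$Z_0=X,\qquad Z_i=X+\sum_{\lambda\in\Lambda_i}\frac1{|y_i-\lambda|}\quad(i\ge1),\qquad s_i=\frac{\log Z_i}{L}.$$
Thus $Z_i=X^{s_i}$ and $s_i\ge s_0=1$.

Given $y$ and $v$, let $\theta_i$ be a random variable that equals $v_i/(y_i-\lambda)$ with probability $|y_i-\lambda|^{-1}/Z_i$ for each entry $\lambda$ of $\Lambda_i$, and equals $0$ with probability $X/Z_i$. Let $\theta_0=0$.

For a function $F$ of $y$, let $\partial_vF$ and $\Delta_vF$ denote $\partial/\partial\zeta$ and the Laplacian of $\zeta\mapsto F(y+\zeta v)$ at $\zeta=0$. Direct differentiation gives
$$2\,\partial_vs_i=-\frac{\mathbb E\theta_i}{L},\qquad \Delta_vs_i=\frac{\operatorname{Var}\theta_i}{L}, \tag{4.2}$$
where $\operatorname{Var}\theta=\mathbb E|\theta|^2-|\mathbb E\theta|^2$. Finally, set
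$$\epsilon=\frac{e^{-4p-1}}{256(p+1)^2},\qquad \Sigma=\max_{0\le i\le p}e^{-\epsilon s_i}\,\mathbb E|\theta_i|^2,$$
$$D_{ij}=\operatorname{Var}\theta_i+\operatorname{Var}\theta_j+|\mathbb E\theta_i-\mathbb E\theta_j|^2 .$$

The next lemma exploits the positivity of the residues of $M_i'/M_i$. Positive exponents play a related role for critical points of finite products of linear functions [20]. Here the estimate must be uniform in the number and position of the zeros.

**Lemma 4.2.** *The following holds for all large $R$. Let $x\in V_R$ and $v\in\mathcal R$, and let $k$ attain the maximum defining $\Sigma$. Then some $j\in\{0,\dots,p\}$ satisfies*
$$|s_j-s_k|\le2p\qquad\text{and}\qquad D_{kj}\ge\tfrac1{32}\,\mathbb E|\theta_k|^2 .$$

*Proof.* Suppose not. Taking $j=k$ gives $|\mathbb E\theta_k|^2>\frac12\mathbb E|\theta_k|^2$. After multiplying $v$ by a complex number, we may assume that $\mathbb E\theta_k=1$. Then $\mathbb E|\theta_k|^2<2$. Since $\mathbb E|\theta_j-1|^2\le D_{kj}$, we obtain
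$$\mathbb E|\theta_j-1|<\tfrac14\qquad\text{whenever }|s_j-s_k|\le2p. \tag{4.3}$$

Sort $s_0,\dots,s_p$ and cut the list at every gap larger than $2$. Let $K$ be the group of indices containing $k$, and let $K^+$ and $K^-$ be the sets of indices above and below it. Then (4.3) holds for all $j\in K$. As $\theta_0=0$ and $s_0$ is minimal, we have $0\in K^-$.

Write $\underline Z=\min_KZ_j$ and $\overline Z=\max_KZ_j=X^{\bar s}$. By construction,
$$\underline Z\ge X^3,\qquad Z_j\le\underline Z/X^2\quad(j\in K^-). \tag{4.4}$$
We will estimate $\sum_{j\in K}f_jv_j$ in two ways.

First let $j\in K$. Put $\operatorname{sgn}\theta=\theta/|\theta|$ and $\operatorname{sgn}0=0$. The definition of $\theta_j$ gives
$$f_jv_j=|v_j|\,Z_j\,\mathbb E\operatorname{sgn}\theta_j .$$
Since $|\operatorname{sgn}\theta-1|\le2|\theta-1|$, (4.3) implies $\operatorname{Re}\mathbb E\operatorname{sgn}\theta_j\ge\frac12$. Also $|v_j|Z_j\ge\max|\theta_j|\ge\frac34$. Hence
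$$\operatorname{Re}\sum_{j\in K}f_jv_j\ge\tfrac38. \tag{4.5}$$

For the upper bound we first estimate $v$. If $j\in K\cup K^+$, then $Z_j\ge2X$, and the Cauchy–Schwarz inequality gives
$$\mathbb E|\theta_j|=\frac{|v_j|}{Z_j}\sum_{\lambda\in\Lambda_j}\frac1{|y_j-\lambda|^2}\ge\frac{|v_j|(Z_j-X)^2}{Z_jX}\ge\frac{|v_j|Z_j}{4X}.$$
For $j\in K$ the left side is at most $\frac54$. For $j\in K^+$, the choice of $k$ bounds it by $\sqrt2\,e^{\epsilon(s_j-s_k)/2}\le ce^{s_j-\bar s}$. As $s_j-\bar s>2$ on $K^+$, we get
$$|v_j|\le\frac{5X}{\underline Z}\quad(j\in K),\qquad
|v_j|\le\frac{cX}{\overline Z}\Big(\frac eX\Big)^{s_j-\bar s}\le\frac{c}{X\overline Z}\quad(j\in K^+).$$

For each $I\subset\{1,\dots,p\}$, the restriction map $\mathcal R\to\mathbb C^I$ has a linear right inverse on its image. So there is $v^I\in\mathcal R$ that agrees with $v$ on $I$ and satisfies $\|v^I\|\le c\max_I|v_j|$. We take $v^\emptyset=0$. The vector $u=v^{K\cup K^+}-v^{K^+}$ lies in $\mathcal R$ and satisfies
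$$u_j=0\quad(j\in K^+),\qquad |u_j-v_j|\le\frac c{X\overline Z}\quad(j\in K),\qquad \|u\|\le\frac{cX}{\underline Z}.$$
Apply (4.1) to $u$, and use $|f_j|\le Z_j$ and (4.4). This yields
$$\Big|\sum_{j\in K}f_jv_j\Big|\le cX\|u\|+\sum_{j\in K^-\setminus\{0\}}Z_j|u_j|+\sum_{j\in K}Z_j|u_j-v_j|\le\frac cX .$$
For large $R$ this contradicts (4.5). □

**Lemma 4.3.** *Let*
$$\Theta=-\sum_{i,j=0}^p\big(e^{s_i}+e^{s_j}\big)^{-\epsilon}.$$
*Then $-(p+1)^2\le\Theta\le0$. For large $R$, we have $\Delta_v\Theta\ge\epsilon^2\Sigma/L^2$ for all $x\in V_R$ and $v\in\mathcal R$.*

*Proof.* The bounds on $\Theta$ are clear. Let $h_{ij}=\log(e^{s_i}+e^{s_j})$ and $\omega=e^{s_i-h_{ij}}$. By (4.2),
$$\Delta_vh_{ij}=\frac{\omega\operatorname{Var}\theta_i+(1-\omega)\operatorname{Var}\theta_j}{L}+\frac{\omega(1-\omega)}{L^2}|\mathbb E\theta_i-\mathbb E\theta_j|^2\ \ge\ \frac{e^{-|s_i-s_j|}}{4L^2}D_{ij}.$$
The derivative $\partial_vh_{ij}$ is a convex combination of $\partial_vs_i$ and $\partial_vs_j$, and $h_{ij}\ge\max(s_i,s_j)$. Thus
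$$e^{-\epsilon h_{ij}}|2\partial_vh_{ij}|^2\le\Sigma/L^2.$$
For the pair $(k,j)$ of Lemma 4.2 we have $h_{kj}\le s_k+2p+1$, so
$$e^{-\epsilon h_{kj}}\Delta_vh_{kj}\ge\frac{e^{-4p-1}}{128}\frac{\Sigma}{L^2}=2(p+1)^2\epsilon\,\frac{\Sigma}{L^2}.$$
All the other $\Delta_vh_{ij}$ are nonnegative. Therefore
$$\Delta_v\Theta=\epsilon\sum_{i,j}e^{-\epsilon h_{ij}}\big(\Delta_vh_{ij}-\epsilon|2\partial_vh_{ij}|^2\big)\ge(p+1)^2\epsilon^2\frac{\Sigma}{L^2}. \qquad\square$$

### 4.3 Isolation of the fixed points

*Proof of Theorem 4.1.* Fix a point $x^*\in V$ and an integer
$$N>\kappa\big(3p+8p(p+1)^2\epsilon^{-2}\big). \tag{4.6}$$
For each $i$, fix a set $B_i$ of $N$ distinct zeros of $M_i$. These choices do not depend on $R$.

Choose a nondecreasing $C^2$ function $\chi\le3$ with $\chi''\ge-2$, such that $\chi(t)=t$ for $t\le2$ and $\chi$ is constant for $t\ge3$. For instance, take $\chi''(t)=-6(t-2)(3-t)$ on $[2,3]$. Define
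$$W=\sum_{i=1}^p\sum_{\lambda\in B_i}\chi\Big(-\frac{\log|y_i-\lambda|}{L}\Big),\qquad U=W+8p\,\epsilon^{-2}\,\Theta .$$

First we show that $\Delta_vU\ge0$ on $V_R$ for $v\in\mathcal R$ and large $R$. The term $(i,\lambda)$ of $W$ contributes $\chi''L^{-2}|v_i/(y_i-\lambda)|^2$ to $\Delta_vW$. This vanishes unless
$$X^{-3}\le|y_i-\lambda|\le X^{-2}.$$
For each $i$, at most one $\lambda\in B_i$ meets this condition. Suppose that $\lambda$ does, and let $n_\lambda$ be its multiplicity. The other zeros of $M_i$ lie at a distance from $y_i$ that is bounded below, so they contribute $O(X)$ to $Z_i$. Hence, for large $R$,
$$Z_i\le\frac{2n_\lambda}{|y_i-\lambda|}\le X^4 .$$
It follows that $s_i\le4$, and that $\theta_i=v_i/(y_i-\lambda)$ with probability at least $\frac12$. So
$$\Big|\frac{v_i}{y_i-\lambda}\Big|^2\le2\,\mathbb E|\theta_i|^2\le2e^{4\epsilon}\Sigma\le4\Sigma.$$
Thus $\Delta_vW\ge-8p\Sigma/L^2$, and Lemma 4.3 gives $\Delta_vU\ge0$.

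Next we apply the maximum principle. Along a holomorphic disc in $V_R$, the derivative of $y$ lies in $\mathcal R$, so $U$ is subharmonic on the disc. Let $\eta>0$. On a nonconstant disc, $U+\eta\|x\|^2$ is subharmonic and nowhere locally constant, so it has no local maximum. By Lemma 4.1 this function attains its maximum on $V_R$, and it must do so at a point with $\|y\|_\infty=R$. Letting $\eta\to0$, we find for each large $R$ a point $x^R\in V$ with
$$\|y(x^R)\|_\infty=R,\qquad U(x^R)\ge U(x^*).$$

Finally, let $R\to\infty$. Since $W(x^*)\to0$, we have
$$U(x^*)\ge-8p(p+1)^2\epsilon^{-2}-o(1).$$
At $x^R$, each $y_i$ is at a distance bounded below from all but at most one point of $B_i$. So each inner sum in $W$ is at most $3+o(1)$. For an index with $|y_i|=R$, the inner sum equals $-N/\kappa+o(1)$. As $\Theta\le0$,
$$U(x^R)\le3p-N/\kappa+o(1).$$
These bounds contradict (4.6). □

**Corollary 4.1.** *Let Assumption 1 hold, let $I\subset\{1,\dots,p\}$, and fix the coordinates $x_j$ with $j\notin I$. Then the complex solutions $x_I$ of the equations $x_i=S_i(y_i(x))$, $i\in I$, are isolated.*

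*Proof.* The fixed coordinates only change $b$. A Dirac prior has constant $S_i$, so its coordinate may also be treated as fixed.

Let $J$ be the set of remaining indices with Gaussian priors, of variances $\tau_i^2$, and let $I'$ be the set of the others. The equations indexed by $J$ read
$$Qx_J=\text{const}-C_{JI'}x_{I'},\qquad Q=G_{JJ}+\operatorname{diag}(\tau_i^{-2})\succ0 .$$
Eliminating $x_J$ leaves a system of the form (1.2) on $I'$, with the symmetric matrix $C_{I'I'}-C_{I'J}Q^{-1}C_{JI'}$. If $I'$ is empty, the solution is unique. Otherwise Proposition 2.1 and Theorem 4.1 apply. □

### 4.4 Proof of the main theorem

The set of CMMSE estimates is closed, and by Corollary 4.1 its points are isolated. Also $S_i(\mathbb R)$ lies in the convex hull of the support of $\mu_i$. This proves part 1.

For parts 2 and 3, we discard finitely many steps. The coordinates that have Dirac priors or are updated only finitely often are then constant, and we absorb them into $z$. If none remain, there is nothing to prove. We may thus assume that the order is fair, that no prior is a Dirac mass, and that $x^0\in\mathcal E$. By Proposition 2.2 the sequence has an accumulation point $\hat x\in\mathcal E$, and $H(x^k)$ decreases to $H(\hat x)$.

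The next lemma bounds the diameter of a piece of the trajectory regardless of its number of steps.

**Lemma 4.4.** *There are a ball $\mathcal B$ centred at $\hat x$ and an exponent $\alpha\in(0,\frac12]$, depending only on the problem and $\hat x$, such that every segment $x^k,\dots,x^l$ contained in $\mathcal B$ satisfies*
$$\operatorname{diam}\{x^k,\dots,x^l\}\le c\,\big(H(x^k)-H(x^l)\big)^\alpha .$$

*Proof.* Let $\rho_i(x)=x_i-S_i(y_i(x))$. This function is holomorphic near $\hat x$, and it vanishes immediately after an update of the index $i$. We first find a ball $\mathcal B$ and an integer $m$ with the following property.

(∗) *For $i\in I\subset\{1,\dots,p\}$ and $x\in\mathcal B$, the coordinate $x_i$ lies within $c\|\rho_I(x)\|^{1/m}$ of a set of at most $m$ complex numbers that depends only on $i$, $I$ and $x_{I^c}$.*

If $\rho_I(\hat x)\ne0$, then $\|\rho_I\|$ is bounded below near $\hat x$, and the set $\{\hat x_i\}$ will do.

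If $\rho_I(\hat x)=0$, then by Corollary 4.1 the point $\hat x$ is isolated in its fibre under the holomorphic map $F(x)=(\rho_I(x),x_{I^c})$. In this situation the finite mapping theorem [9] states that the holomorphic germs at $\hat x$ form a finite module over the germs at $F(\hat x)$. In particular, $x_i$ is integral over the latter ring. So $P(F(x),x_i)=0$ near $\hat x$, where $P(w,t)$ is a monic polynomial in $t$ whose coefficients are holomorphic near $F(\hat x)$. Multiplying by powers of $t$, we may give these finitely many polynomials a common degree $m$. Their coefficients are locally Lipschitz, so
$$|P((0,x_{I^c}),x_i)|\le c\|\rho_I(x)\|.$$
Factoring this monic polynomial proves (∗).

We now use induction on the number of distinct indices updated in the segment. If there are none, the diameter is zero. Suppose that the bound holds with exponent $\alpha'\le\frac12$ for fewer than $|I|$ indices. Take a segment that uses exactly the indices in $I$, and let $\delta$ be its decrease in $H$. Note that $\delta\le H(x^0)-H(\hat x)$, and that by (2.1) each step has length at most $c\delta^{1/2}$.

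Fix a point of the segment and an index $i\in I$. The part of the segment between this point and the nearest update of $i$ does not use $i$. By induction, the point is within $c\delta^{\alpha'}$ of a point of the segment where $\rho_i=0$. Hence $\|\rho_I\|\le c\delta^{\alpha'}$ along the whole segment.

Since $x_{I^c}$ is constant along the segment, (∗) confines each $x_i$ with $i\in I$ to $m$ fixed discs of radius $c\delta^{\alpha'/m}$. Together with the bound on the steps, this gives a diameter of at most $cm(\delta^{\alpha'/m}+\delta^{1/2})\le c\delta^{\alpha'/m}$. The induction ends after $p$ stages. □

Let $\varrho$ be the radius of $\mathcal B$. Choose $k$ so large that $\|x^k-\hat x\|$, the quantity $c(H(x^k)-H(\hat x))^\alpha$, and all later step lengths are less than $\varrho/3$. Lemma 4.4 shows inductively that the sequence stays in $\mathcal B$ from time $k$ on. Since $\hat x$ is an accumulation point, the lemma then gives
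$$\|x^l-\hat x\|\le c\,\big(H(x^l)-H(\hat x)\big)^\alpha\qquad(l\ge k). \tag{4.7}$$
Thus $x^l\to\hat x$. Each $\rho_i$ vanishes at infinitely many iterates, so $\rho_i(\hat x)=0$. This proves part 2.

For part 3, let $k_r$ be the time at which round $r$ ends, and put $e_r=H(x^{k_r})-H(\hat x)$. Each $\partial_iH$ vanishes at some iterate of round $r+1$. For large $r$, Lemma 4.4 therefore gives
$$\|\nabla H(x^{k_r})\|\le c(e_r-e_{r+1})^\alpha .$$
Since $H$ is analytic, the Łojasiewicz inequality [15] gives $|H-H(\hat x)|^\vartheta\le c\|\nabla H\|$ near $\hat x$ for some $\vartheta\in(0,1)$. In particular $e_r\le c\|\nabla H(x^{k_r})\|$, and so $e_r^{1/\alpha}\le c(e_r-e_{r+1})$.

The nonincreasing sequence $e_r^{1/\alpha}$ is thus summable, whence $e_r=O(r^{-\alpha})$. By (4.7), part 3 holds with $\gamma=\alpha^2$. □

## 5 Proof of Theorem 3.2

Suppose that all columns of $A$ have squared norm $d$, and put $\beta=1+d$. For the given prior, $M_i(t)$ is proportional to $(t^2+\beta)e^{t^2/(2\beta)}$. In the variable $\xi=\sqrt\beta\,x$, the update becomes
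$$\xi_i\leftarrow g\big(-(J\xi)_i\big),\qquad g(u)=u+\frac{2u}{1+u^2},\qquad J=C/\beta .$$
Up to a constant, its energy is $\sum_i\psi(\xi_i)+\frac12\xi^{\mathrm T}J\xi$, where $\psi'=g^{-1}$.

Every real symmetric $J$ with zero diagonal and $I+J\succ0$ arises from an invertible design. Indeed, $G=(1+d)(I+J)-I$ is positive definite for large $d$, and we may take $A=G^{1/2}$.

### 5.1 A curve of fixed points

For $A=(1,1,1)$ we have $J=J_0:=\frac12(\mathbf 1\mathbf 1^{\mathrm T}-I)$. For small $s$, let $u_1(s),u_2(s),u_3(s)$ be the roots of
$$u^3-su^2-u-s=0$$
near $1,-1,0$ respectively. They are real and analytic in $s$, and their sum is $s$. The cubic equation is equivalent to $g(u)=2u-s$.

Set $\xi_i(s)=g(u_i(s))$. Then
$$(J_0\xi(s))_i=\tfrac12\sum_{j\ne i}(2u_j-s)=-u_i ,$$
so $\xi(s)$ is a fixed point. Since $\xi'(0)=(1,1,-3)$, this proves part 1.

Let $h$ be the energy of this system, and let $K(s)=\operatorname{diag}(1/g'(u_i(s)))+J_0$ be its Hessian at $\xi(s)$. We have $g'(\pm1)=1$, $g'(0)=3$, $g''(\pm1)=\mp1$, $g''(0)=0$ and $u'(0)=(1,1,-1)$. Hence
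$$K(0)=\begin{pmatrix}1&1/2&1/2\\1/2&1&1/2\\1/2&1/2&1/3\end{pmatrix},\qquad K'(0)=\operatorname{diag}(1,-1,0).$$
The matrix $K(0)$ is positive semidefinite, with kernel $\mathbb R\xi'(0)$.

### 5.2 A nonconvergent order

We couple two copies of this system and add two coordinates that push the iterates along the curve in opposite directions. For $\zeta=(\xi,\eta)\in\mathbb R^3\times\mathbb R^3$ and $w\in\mathbb R^2$, let
$$H(\zeta,w)=h(\xi)+h(\eta)+\tfrac18(\xi_1-\eta_1)(\xi_2-\eta_2)+\sum_{k=1}^2\Big(\psi(w_k)+\tfrac1{12}w_k(\xi_k-\eta_k)\Big).$$
The corresponding $8\times8$ matrix $J$ has zero diagonal. Let $E$ be the $3\times3$ matrix whose only nonzero entries are $E_{12}=E_{21}=\frac14$. At the vector $(m+\delta,m-\delta,w)$, the quadratic form of $I+J$ equals
$$2m^{\mathrm T}(I+J_0)m+2\delta^{\mathrm T}(I+J_0+E)\delta+\|w\|^2+\tfrac13(w_1\delta_1+w_2\delta_2).$$
It is positive definite, because $I+J_0\succeq\frac12I$ and $\|E\|=\frac14$. So $H$ comes from an invertible design.

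*The reduced energy.* The points $\zeta(s)=(\xi(s),\xi(s))$ are critical for $H(\cdot,0)$. A displacement $(m+\delta,m-\delta)$ from $\zeta(s)$ changes $H(\cdot,w)$, up to cubic terms, by
$$m^{\mathrm T}K(s)m+\delta^{\mathrm T}(K(s)+E)\delta+\tfrac16(w_1\delta_1+w_2\delta_2). \tag{5.1}$$
The matrix $K(0)+E$ is positive definite. The first two columns of its inverse are $(4,0,-6)^{\mathrm T}$ and $(0,4,-6)^{\mathrm T}$. Thus the upper left $2\times2$ block $P(s)$ of $(K(s)+E)^{-1}$ satisfies
$$P(0)=4I,\qquad P'(0)=\operatorname{diag}(-16,16).$$

Let $\tau=\zeta'(0)$. By (5.1), the Hessian $\mathcal K$ of $H(\cdot,0)$ at $\zeta(0)$ is positive semidefinite with kernel $\mathbb R\tau$. By the implicit function theorem, $H(\cdot,w)$ restricted to $\zeta(s)+\tau^\perp$ has a unique critical point $\zeta(s,w)$ near $\zeta(0)$, which is analytic in $(s,w)$. By (5.1), at this point
$$\xi_k-\eta_k=-\tfrac16(P(s)w)_k+O(\|w\|^2),\qquad k=1,2. \tag{5.2}$$
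The analytic function $\Phi(s,w)=H(\zeta(s,w),w)$ equals
$$\text{const}+\psi(w_1)+\psi(w_2)-\tfrac1{144}w^{\mathrm T}P(s)w+O(\|w\|^3),$$
and consequently
$$\partial_s\Phi=\tfrac19(w_1^2-w_2^2)+O\big((|s|+\|w\|)\|w\|^2\big). \tag{5.3}$$

*Sweeps.* A *sweep* updates the six coordinates of $\zeta$ once each, in their natural order, with $w$ fixed. Near $(\zeta(0),0)$, write uniquely $\zeta=\zeta(s,w)+e$ with $e\perp\tau$. Let $|e|=(e^{\mathrm T}\mathcal Ke)^{1/2}$, which is a norm on $\tau^\perp$. We claim that on a small neighbourhood, for some $q<1$, a sweep gives
$$|s^+-s|\le c\big(|e|+\|w\|^2\big),\qquad |e^+|\le q|e|+c\|w\|^2. \tag{5.4}$$

At $\zeta(s,w)$, the gradient $\nabla_\zeta H$ is parallel to $\tau$, so by (5.3) it is $O(\|w\|^2)$. A sweep therefore moves this point by $O(\|w\|^2)$. It follows that
$$\zeta^+=\zeta(s,w)+\mathcal Ge+o(1)|e|+O(\|w\|^2),$$
where $\mathcal G$ is the derivative of the sweep at $(\zeta(0),0)$, and $o(1)\to0$ as the neighbourhood shrinks. This proves the first inequality. It also gives
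$$e^+=\mathcal Ge-(s^+-s)\tau+o(1)|e|+O(\|w\|^2).$$
The map $\mathcal G$ is one cycle of exact coordinate minimization of $e^{\mathrm T}\mathcal Ke$. It strictly decreases this form unless $\mathcal Ke=0$. By compactness, $|\mathcal Ge|\le q_0|e|$ on $\tau^\perp$ for some $q_0<1$. Since $|\tau|=0$, the second inequality follows.

Call a state *relaxed* if $|e|\le2c\|w\|^2/(1-q)$, with $c$ as in (5.4). Sweeps preserve this property. In a state that is not relaxed, a sweep multiplies $|e|$ by at most $(1+q)/2$ and changes $s$ by $O(|e|)$. So if $w\ne0$ and $e=O(\|w\|)$, finitely many sweeps produce a relaxed state, and they change $s$ by $O(\|w\|)$ in total.

We now fix a small $s_0>0$, and then take $\|w\|$ sufficiently small in terms of $s_0$. We use two operations.

*Drift.* Start from a relaxed state with $-s_0<s\le2s_0$ and $w_1\ge2w_2>0$. Sweep until $s\le-s_0$.

By (5.3), $\partial_s\Phi\ge\|w\|^2/20$ for $|s|\le3s_0$. In relaxed states $H=\Phi(s,w)+O(\|w\|^4)$, and $H$ does not increase. So $s$ never exceeds its starting value by more than $O(\|w\|^2)$. If the sweeps continued forever, then by (2.1) they would accumulate at a critical point of $H(\cdot,w)$. At that point $e=0$ and $\partial_s\Phi=0$, which is impossible. The drift therefore ends in a relaxed state, with $s=-s_0+O(\|w\|^2)$ by (5.4).

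In the same way, if $w_2\ge2w_1>0$, sweeps carry a relaxed state with $-2s_0\le s<s_0$ to one with $s_0\le s\le s_0+O(\|w\|^2)$.

*Switch.* Consider a relaxed state with $|s|\le2s_0$, $w_1,w_2>0$ and $w_1/w_2\in[\frac1{14},14]$. By (5.2), an update of $w_k$ replaces it with
$$g\big(-\tfrac1{12}(\xi_k-\eta_k)\big)=\tfrac1{24}(P(s)w)_k+O(\|w\|^2)\ \in\ \big[\tfrac17w_k,\tfrac15w_k\big].$$
After this update $e=O(\|w\|)$, and we sweep until the state is relaxed again.

Suppose that $w_1/w_2\in[2,14]$. Apply this procedure to $w_1$ until the ratio first becomes at most $\frac12$. This takes at most three repetitions, leaves the ratio in $[\frac1{14},\frac12]$, and changes $s$ by $O(\|w\|)$. The same procedure applied to $w_2$ returns the ratio to $[2,14]$.

Start at $\zeta(0,w)$ with $w_1=2w_2>0$ small, and alternate drifts and switches forever. The norm of $w$ never increases, and each drift ends within $O(\|w\|^2)$ of $\pm s_0$. All the estimates therefore remain valid. Every coordinate is updated infinitely often, while $s$ is alternately at most $-s_0$ and at least $s_0$. Since $s$ is a continuous function of $\zeta$, the iterates do not converge. □

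## 6 Conclusion

The coordinatewise MMSE algorithm needs neither a tail condition nor a regular schedule. Unless a prior is a nonconstant polynomial times a Gaussian, its fixed points are isolated and it converges in every order, for all data. The same conclusions hold for the means in coordinate ascent variational inference for this regression model. The result also complements the stationarity guarantees for block updates with MMSE denoisers under sequential or random selection [8].

The moment prior shows that an exception is necessary. We do not claim that every exceptional prior admits a counterexample, and we leave open which of them do. It would also be useful to have explicit bounds on the exponent $\gamma$ and on the number of fixed points.
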